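# Retiring Records Instead of Adding Noise: Auditing Arbitrary Adaptive Sum Queries

Claude

*Autonomous unpublished manuscript*

***Abstract*—One exact sum can be private when the adversary is uncertain about the data, but two exact sums can reveal a record. We give a deterministic, polynomial-time curator that accepts arbitrary, adaptively chosen subset-sum queries on a fixed database and adds no noise. It responds to the $t$-th query by naming $\tilde O(t/\epsilon^2)$ members that it leaves out and releasing the true sum over the others. The whole interaction satisfies $(\epsilon,\delta)$-distributional differential privacy for every individual, at a cost polylogarithmic in $1/\delta$. This holds for the priors under which Bassily, Groce, Katz, and Smith analyzed a single real-valued sum, and for their Boolean counterparts.**

**The number of omitted members is optimal up to logarithmic factors among curators that choose them without looking at the data, even if all queries are known in advance. The proof shows that records withdrawn from use supply Gaussian noise in nearly as many dimensions as there are such records, and that an adaptive analyst cannot prevent this.**

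***Index Terms*—data privacy, query auditing, composition**

## I. Introduction

Suppose a statistical agency runs a query service on a confidential file and is required to report true totals. An analyst asks for the combined income of a million residents and receives the exact figure. This looks harmless, and Bassily, Groce, Katz, and Smith [5] explained why: if the analyst is somewhat unsure of each income, the exact sum satisfies *distributional differential privacy* (DDP). Now the analyst asks for the same total with one resident removed. That answer would also be harmless alone, yet the pair discloses the resident's income. Subtler versions of this attack combine many queries, and no individual query need look suspicious.

We ask whether adversarial uncertainty can support a query service that is open to such an analyst. Three problems meet in this question.

- *Composition:* With noise, differential privacy permits many adaptive queries [14], [16]. The composition theorem of [5] assumes that each mechanism stays private given the other's real or simulated output, and this is precisely what an attacker will arrange to be false.
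- *Auditing:* An auditor answers exactly or refuses [11], [18]. Refusal gives no worst-case utility: once the grand total is out, every query with $n-1$ members must be refused.
- *Discrete data:* Exact counts leak through their residues as well as their magnitudes. Even deciding whether given counts determine some bit is coNP-hard [19].

Earlier positive results for many exact answers constrain the queries, renew much of the database between queries [6], or give each query its own disjoint part of the data [9]. We instead let the curator *retire* records. A retired record is publicly excluded from all later answers. We show that retiring polylogarithmically many records per query, on average, defeats every sequence of queries.

### A. Our Contributions

**A curator for arbitrary queries.** Assume that, given the adversary's knowledge, at most $k$ records are known and the others are independent, each with a uniform component of weight $\eta$. Our curator omits at most

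$$O\!\left(t\Big(k+\frac1{\eta\epsilon^2}\Big)\log^7\frac n\delta\right)$$

members from the $t$-th query and is $(\epsilon,\delta)$-DDP for everyone, whether retired or not (Theorem 1). For constant $k,\eta,\epsilon$, it therefore answers $n/\mathrm{polylog}(n/\delta)$ adaptive queries while omitting at most one percent of the database from each. It uses no randomness, does not know the prior, and decides whom to retire from the queries alone.

**Optimality.** For Boolean data, a curator whose omissions do not depend on the data must omit $\Omega(t/(\eta\epsilon^2))$ members from one of $t$ queries in the worst case. This holds even if it is randomized and sees all the queries first (Theorem 2). Adaptivity, determinism, and efficiency together thus cost only logarithmic factors.

**Gaussian noise from discrete records.** The number of answers can be close to the number of records, the error must be negligible, and the queries depend on the data. We do not try to prove a central limit theorem in this regime. We maintain a *mixture* of Gaussians whose covariances are large. Each retired record borrows some variance from the Gaussian built so far and usually returns slightly more. A matrix potential shows that the gains outweigh the losses against every analyst.

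**Other settings.** The theorem also gives exact answers to arbitrary adaptive counting queries under Bernoulli sampling from a known population. It further shows that data randomized only once can be reused in nearly linearly many overlapping aggregates with ordinary differential privacy (Section IV-B).

## II. Auditing by Retirement

### A. Background

Let $\mathbb G$ be either $\mathbb R$ or $\frac1R\mathbb Z$ for a positive integer $R$. Records lie in $\mathcal U=\mathbb G\cap[0,1]$, so $R=1$ gives bits. Densities on $\mathbb G$ are taken with respect to Lebesgue measure or $\frac1R$ times counting measure, respectively. Let $U$ be the uniform distribution on $\mathcal U$. It is symmetric about $1/2$ and has variance $v\in[1/12,1/4]$.

We write $A\approx_{\epsilon,\delta}A'$ if $\Pr[A\in\mathcal E]\le e^\epsilon\Pr[A'\in\mathcal E]+\delta$ for every event $\mathcal E$, and the same holds with $A$ and $A'$ exchanged. Throughout, $n\ge2$, $\epsilon\in(0,1]$, and $\delta,\eta\in(0,1/2]$.

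**Definition 1.** *A distribution on $\mathcal U^n$ is $(\eta,k)$-**basic** if its entries are independent, at most $k$ of them are constants, and each remaining entry has law $D_j=(1-\eta)D_j'+\eta U$ for some distribution $D'_j$ on $\mathcal U$. The class $\Delta(\eta,k)$ consists of the distributions on $(X,Z)$ obtained by drawing a basic distribution and a value $Z$ jointly, in any way, and then drawing $X$ from that basic distribution.*

Up to rescaling, this class contains the priors of [5, Theorem 9] with $k$ known rows. The mixture allows the records to be correlated. For bits, the condition on $D_j$ says that $\Pr[X_j=1]\in[\eta/2,1-\eta/2]$.

**Definition 2.** *An **exact curator** holds $x\in\mathcal U^n$. Given a query $Q\subseteq[n]$, it releases a set $S\subseteq Q$ and the value $\sum_{j\in S}x_j$. It is **oblivious** if it selects the sets using only the queries and its own coins.*

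An *analyst* asks finitely many queries, each of which may depend on $Z$, on its coins, and on the earlier responses. The following is the interactive form of [5, Definition 3].

**Definition 3.** *A curator is $(\epsilon,\delta,\Delta)$-**DDP** if there is an interactive simulator with the following property. For every analyst, every distribution in $\Delta$, and every $i$, conditioned on $(X_i,Z)$, the analyst's view of the curator holding $X$ is $\approx_{\epsilon,\delta}$ its view of the simulator holding $X_{-i}$.*

### B. A Gaussian Warm-Up

After $t$ answers, let $a_j\in\{0,1\}^t$ indicate which answers included record $j$. The vector of answers is $\sum_jX_ja_j$. If the records were standard Gaussians and the queries were fixed, the retired records would contribute Gaussian noise with covariance $G=\sum_{j\text{ retired}}a_ja_j^\top$. No later query could measure this noise. It would hide record $i$ whenever the *leverage* $a_i^\top G^{-1}a_i$ is small.

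This suggests retiring a record as soon as its leverage crosses a small threshold. Each such retirement multiplies $\det G$ by a definite factor, so there cannot be many of them. For bits, however, small leverage is not enough.

**Example 1** (A parity attack)**.** Take three large disjoint groups $A_1,A_2,A_3$ and an individual $i$ outside them. Ask for $A_1\cup A_2$, $A_2\cup A_3$, and $A_3\cup A_1\cup\{i\}$. With Gaussian records, the groups hide $X_i$. With bits, the three answers add up to $X_i$ modulo 2.

Our curator therefore also retires a few members of each query, called *seeds*, to create noise in the new coordinate. The seeds may have appeared in earlier answers, so using them has a price. The curator subtracts that price from its account of the available noise.

### C. The Curator

Let $C_0,C_1$ be sufficiently large absolute constants, and set

$$\Lambda=\lceil C_0\ln(n/\delta)\rceil,\qquad L=10^4\Lambda^2,\qquad b=2\sqrt{L\Lambda},\qquad \tau=\min\Big\{\frac\epsilon2,\frac1{100b}\Big\},$$

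$$K=\big\lceil\max\{32\Lambda/\tau^2,\ \eta(k+1)\}\big\rceil,\qquad f_0=\lceil C_1K\Lambda^2\rceil,\qquad r=\lceil80f_0/\eta\rceil+k+1,$$

$$\beta=64\eta,\qquad\gamma=\eta/1000,\qquad\lambda=1/(2\beta r).$$

Note that $\lambda\le1/K$ and

$$r=O\big(\Lambda^3/(\eta\epsilon^2)+\Lambda^6/\eta+k\Lambda^2\big).\tag{1}$$

Initially every record is *live*, and the vectors $a_j$ and the matrix $B$ have dimension zero. We write $B\oplus K$ for $B$ extended by one diagonal entry $K$.

If a query has fewer than $r$ live members, the curator releases $(\emptyset,0)$ and changes nothing. Otherwise it performs one *round*, made of the following steps.

1. **Query step.** Let $S$ be the set of live members of the query.
2. **Seed steps.** For each of the first $r$ members $j$ of $S$, retire $j$ and set $B\leftarrow B-\beta a_ja_j^\top$.
3. **Answer step.** Release $S$, which still includes the seeds, and $\sum_{j\in S}x_j$. Append $\mathbf 1[j\in S]$ to every $a_j$, and set $B\leftarrow B\oplus K$.
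4. **Absorption steps.** While some live $j$ has $a_j^\top B^{-1}a_j>\lambda$, retire the first such $j$ and set $B\leftarrow B+\gamma a_ja_j^\top$.

For rational $\eta$, this runs in polynomial time with exact arithmetic.

### D. Properties of the Curator

**Theorem 1** (Privacy of Adaptive Exact Sums)**.** *The curator above is $(\epsilon,\delta,\Delta(\eta,k))$-DDP. For every sequence of queries and every $t$, both the number of records retired after $t$ queries and the number of members omitted from the $t$-th query are*

$$O\!\left(t\Big(k+\frac1{\eta\epsilon^2}\Big)\log^7\frac n\delta\right).$$

Privacy is proved in Section III. The counting statement follows from (1) and the next lemma, since a query loses only its retired members and fewer than $r$ others.

Let $H$ be the matrix that undergoes the same updates as $B$, except for the subtractions in seed steps.

**Lemma 1.** *After every step, $0\prec B\preceq H$ and $a_j^\top H^{-1}a_j\le2/K$ for all $j\in[n]$. After $t$ rounds, $O(tr\log n)$ records have been retired.*

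*Proof.* At the start of a round, every live $j$ has $a_j^\top B^{-1}a_j\le\lambda$. The positive semidefinite matrix $\beta\sum_{j\text{ seed}}B^{-1/2}a_ja_j^\top B^{-1/2}$ therefore has trace at most $\beta r\lambda=1/2$. So the seed steps keep $B$ positive definite, and together they reduce its determinant by a factor of at most 2. The inequality $B\preceq H$ is immediate.

It follows that live records start a round with $a_j^\top H^{-1}a_j\le\lambda\le1/K$. The answer step adds $1/K$ to this quantity for $j\in S$ and leaves it unchanged for other records. No other step increases it.

An absorption multiplies $\det B$ by at least $1+\gamma\lambda$. After $t$ rounds containing $n'$ absorptions, Hadamard's inequality gives

$$(K/2)^t(1+\gamma\lambda)^{n'}\le\det B\le\det H\le(K+\gamma n)^t.$$

Since $1/(\gamma\lambda)=O(r)$, we obtain $n'=O(tr\log n)$. There are also $tr$ seeds. □

### E. Relation to Other Approaches

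Bhaskar et al. [6] and Duan [15] give conditions under which exact answers are private. Simulatable auditors [18] ensure that refusals leak nothing, and our omissions have the same property because they depend only on the queries. Nabar et al. [20] study the utility of auditing, for random sum queries and protection against full disclosure. Theorem 1 gives a utility guarantee for every query sequence, with $(\epsilon,\delta)$ protection.

Answering on a subset of the data goes back at least to Denning [13], whose subsets are random and secret. Breutigam and Reischuk [9] prove adaptive composition bounds for a secret random partition, with one part per query. Their queries can be more general than sums, but each of $t$ queries sees only $n/t$ records on average. Ours see $n-\tilde O(t)$. Recent results show that general composition rules force privacy definitions toward differential privacy [3], [8]. They do not conflict with Theorem 1, which concerns a single stateful mechanism.

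Several ingredients come from earlier work. The determinant count in Lemma 1 is the one used for linear bandits [1] and online row sampling [12]. Dropping individuals whose budget has run out is the idea behind individual privacy filters for noisy mechanisms [17]. Merging summands into a Gaussian one at a time is Lindeberg's method, used in high dimension by Zhai [21]. Bounding privacy loss through integer shifts is familiar from the discrete Gaussian [10], and our potential follows Ahlswede and Winter [2]. The new steps are to charge the error of each Gaussian replacement to a rare loss of covariance, which makes the statistical error negligible, and to control those losses under adaptive queries.

The theorem has limits. Answers are exact for the published set $S$; if the aim is only to estimate the sum over $Q$, adding noise can be more accurate. The guarantee does not cover other releases made outside the curator. We have not optimized the constants or logarithms, and we do not know whether the product $tk$ is necessary.

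## III. Analysis of the Curator

We write $\varphi_w$ for the density of $\mathcal N(0,w)$ and $g_\Sigma$ for that of $\mathcal N(0,\Sigma)$, with $g\equiv1$ in dimension zero. Identities between these functions hold pointwise, so they remain valid on a lattice. For a signed measure or a density, $\|\cdot\|$ is the total mass of its absolute value. Taking $C_0$ large makes $\Lambda$ exceed any required absolute constant.

### A. Two One-Dimensional Lemmas

The first lemma describes the borrowing step. After variance $L$ is lent to a uniform record, variance $L+v$ comes back with probability $1-p$. The expected loss is about $pL$, far below $v$.

**Lemma 2.** *Let $p=\Lambda^2/L^2$, and let $\psi$ be the Lebesgue density of $\xi+\mathcal N(0,L)$, where $\xi+\frac12\sim U$ is independent of the Gaussian. Then*

$$\psi=(1-p)\varphi_{L+v}+\rho+\vartheta,$$

*where $\rho\ge0$ is supported on $[-b,b]$, $\|\rho\|\le2p$, and $\|\vartheta\|\le4e^{-\Lambda}$.*

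*Proof.* Use the symmetry of $\xi$, the bound $\ln\cosh x\ge x^2/2-x^4/12$, Jensen's inequality, and $|\xi|\le1/2$:

$$\frac{\psi(u)}{\varphi_L(u)}=\mathbb E\Big[e^{-\xi^2/2L}\cosh\frac{u\xi}L\Big]\ge\exp\Big(-\frac v{2L}+\frac{u^2v}{2L^2}-\frac{u^4}{192L^4}\Big).$$

On the other hand,

$$\frac{\varphi_{L+v}(u)}{\varphi_L(u)}\le\exp\Big(-\frac v{2L}+\frac{v^2}{4L^2}+\frac{u^2v}{2L^2}\Big).$$

Since $b^4=16L^2\Lambda^2$, we get $\psi\ge(1-p)\varphi_{L+v}$ on $[-b,b]$. Let $\rho$ and $\vartheta$ be the restrictions of $\psi-(1-p)\varphi_{L+v}$ to this interval and to its complement. Both distributions are subgaussian with variance proxy $L+1/4$, so $\|\vartheta\|\le4e^{-\Lambda}$. Finally, $\|\rho\|\le p+\|\vartheta\|\le2p$. □

The second lemma supplies the initial variance in each new coordinate. Below, $U_1,U_2,\dots$ are independent samples from $U$.

**Lemma 3.** *For every integer $f\ge f_0$, there is a finite measure $\kappa_f$ on $\mathbb R$ such that the law of $U_1+\dots+U_f$ is within $2e^{-\Lambda}$, in $\|\cdot\|$, of the measure on $\mathbb G$ with density $s\mapsto\int\varphi_K(s-u)\,\kappa_f(du)$.*

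*Proof.* Let $d=\lceil2\sqrt{K\Lambda}\rceil$, and consider the centered sum of a group of $4d^2$ of the variables. By the Berry–Esseen theorem, it lies in $[2d,4d]$ with probability at least an absolute positive constant. Its density is symmetric and unimodal, being a convolution of symmetric log-concave densities or sequences. Hence this density is at least $c/d$ on $\mathbb G\cap[-2d,2d]$, for an absolute $c>0$.

Define $\psi_0(s)=\frac1{2d}\int_{-d}^d\varphi_K(s-u)\,du$, which is at most $1/(2d)$. Almost every interval of length $2d$ meets $\mathbb G$ in measure $2d$. Thus $\psi_0$ is a probability density on $\mathbb G$, and its mass outside $[-2d,2d]$ is at most $\Pr[|\mathcal N(0,K)|>d]\le2e^{-2\Lambda}$. Let $\psi_1$ be $\psi_0$ conditioned on that interval. Then $\|\psi_1-\psi_0\|\le4e^{-2\Lambda}$, and the centered group sum has $\psi_1$ as a mixture component of weight $c$.

For large $C_1$, there are at least $\Lambda/c$ disjoint groups. Except with probability $e^{-\Lambda}$, one of them uses this component. Discard the exceptional event, and replace $\psi_1$ by $\psi_0$ in the first group that uses it. The other variables contribute an independent shift in $\mathbb G$. The result has the required form, with error at most $e^{-\Lambda}+4e^{-2\Lambda}$. □

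### B. The Real and Ideal Worlds

Fix a basic distribution and a target $i$. Let $J$ consist of $i$ and the known records, so $|J|\le k+1$, and fix values $x_j\in\mathcal U$ for $j\in J$. We call the other records *free*.

It suffices to consider deterministic analysts whose queries always have at least $r$ live members, and who continue until fewer than $r$ records are live. Indeed, we may fix an analyst's coins, let it supply the responses $(\emptyset,0)$ itself, and append queries $[n]$ after it stops. We define each analyst on *all* answer sequences over $\mathbb G$, including impossible ones, subject to the same convention. An execution has at most $3n$ steps. We pad it with idle steps to exactly $3n$.

**The real world.** After $m$ steps, let $\mathbf Q$ be the list of queries asked so far. Together with $m$, it determines the number $t$ of answers, the vectors $a_j$, the matrices $B$ and $H$, and the type of the next step. It also determines the set $V$ of live free records, and the number $N$ of free seeds retired since the last answer.

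The *configuration* is $(\mathbf Q,y,x_V,s)$. Here $y\in\mathbb G^t$ lists the answers, $x_V$ lists the values of the records in $V$, and $s$ is the sum of those $N$ seeds. For a given analyst, each configuration is a deterministic function of the preceding one. Let $P_m$ be the law of the configuration after $m$ steps.

**The ideal world.** A *hidden state* is a tuple $\omega=(\mu,\Sigma,W,\sigma,f)$. The pair $(\mu,\Sigma)$ describes a Gaussian that stands in for the contribution of the retired free records to $y$. The symmetric matrix $W$ records how far $\Sigma$ has fallen behind schedule. The pair $(\sigma,f)$ represents $s$ as $\sigma$ plus $f$ fresh uniform variables.

We will define finite measures $\pi_{m,\mathbf Q}$ on hidden states. *They depend neither on the analyst nor on the values $x_j$ for $j\in J$.* Put

$$z=y-\mu-\sum_{j\in V\cup J}x_ja_j .$$

The ideal measure on configurations and hidden states is

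$$\begin{aligned}\nu_m={}&\mathbf 1[\text{the analyst asks }\mathbf Q\text{ on answers }y]\ \pi_{m,\mathbf Q}(d\omega)\\&\times\prod_{j\in V}D_j(dx_j)\ \ g_\Sigma(z)\,dy\ \ \mathrm{Law}(\sigma+U_1+\dots+U_f)(ds).\end{aligned}\tag{2}$$

It need not have mass exactly one.

Initially $\pi$ is a unit mass at the zero-dimensional state with $\sigma=f=0$. Query steps, idle steps, and steps that retire a record of $J$ leave the hidden state unchanged. When a free record $j$ is retired, write $a=a_j$. The state then splits into the branches listed below, each of which performs

$$\mu\leftarrow\mu+ua,\qquad\Sigma\leftarrow\Sigma+waa^\top,\qquad W\leftarrow W+\zeta aa^\top .$$

*Seed step.* Since $\varphi_1\ge1/5$ on $[-1,1]$, there is a probability measure $\Xi$ such that

$$U(dx)\,\varphi_1(u-x)\,du=\tfrac15\,U(dx)\,\mathbf 1_{[0,1]}(u)\,du+\tfrac45\,\Xi(dx,du).\tag{3}$$

| Branch | Mass | Shift | $w$ | $\zeta$ | Other update |
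|---|---|---|---|---|---|
| inactive | $1-\eta$ | $u\sim D'_j$ | $0$ | $-\beta/2$ | $\sigma\leftarrow\sigma+u$ |
| fresh | $\eta/5$ | $u$ uniform on the real interval $[0,1]$ | $-1$ | $1-\beta/2$ | $f\leftarrow f+1$ |
| spent | $4\eta/5$ | $(x,u)\sim\Xi$ | $-1$ | $1-\beta/2$ | $\sigma\leftarrow\sigma+x$ |

*Absorption step.* Here $p$ and $\rho$ come from Lemma 2.

| Branch | Mass | Shift | $w$ | $\zeta$ |
|---|---|---|---|---|
| inactive | $1-\eta$ | $u\sim D'_j$ | $0$ | $\gamma$ |
| gain | $\eta(1-p)$ | $u=1/2$ | $v$ | $\gamma-v$ |
| loss | $\eta\lVert\rho\rVert$ | $u-\frac12$ has density proportional to $\rho$ | $-L$ | $\gamma+L$ |

*Answer step.* With weight $\kappa_f(du)$, the state becomes $\big((\mu,\sigma+u),\ \Sigma\oplus K,\ W\oplus0,\ 0,\ 0\big)$.

After every step, we *discard* the states whose potential

$$\Phi=\operatorname{tr}\exp\!\big(4\Lambda H^{-1/2}WH^{-1/2}\big)+\exp(\eta N/40-f)$$

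exceeds $e^{\Lambda/2}$. This completes the definition of $\pi$.

Write $h_j^2=a_j^\top\Sigma^{-1}a_j$ and $T_j=a_j^\top\Sigma^{-1}z$.

**Lemma 4.** *Every surviving state satisfies $\Sigma\succeq H/4$ and $h_j^2\le\tau^2/(4\Lambda)$ for all $j$. Just before an answer step, it also satisfies $f\ge f_0$.*

*Proof.* In the following identity, each $a_j$ is taken as it stood when $j$ was retired, padded with zeros. Comparing increments step by step gives

$$\Sigma=H-\gamma\!\!\sum_{j\in J\text{ absorbed}}\!\!a_ja_j^\top-\frac\beta2\sum_{j\notin J\text{ seed}}a_ja_j^\top-W.$$

By Lemma 1, the first subtracted term is at most $\gamma(k+1)(2/K)H\preceq H/8$. The second is at most $(H-B)/2\preceq H/2$. The bound on $\Phi$ gives $W\preceq H/8$. Hence $\Sigma\succeq H/4$, and $h_j^2\le8/K\le\tau^2/(4\Lambda)$.

Before an answer step, $N\ge r-k-1\ge80f_0/\eta$. The bound on $\Phi$ then gives $f\ge2f_0-\Lambda/2\ge f_0$. □

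In particular, $Lh_j^2\le10^{-4}$. So the next step produces a positive definite $\Sigma$, and $\kappa_f$ exists whenever it is needed. The construction is therefore well defined by induction.

### C. Limiting the Effect of Adaptivity

The rank-one update formulas give, for $T=a^\top\Sigma^{-1}z$, $h^2=a^\top\Sigma^{-1}a$, and $1+wh^2>0$,

$$\frac{g_{\Sigma+waa^\top}(z-ua)}{g_\Sigma(z)}=\frac1{\sqrt{1+wh^2}}\exp\Big(\frac{wT^2+2uT-u^2h^2}{2(1+wh^2)}\Big).\tag{4}$$

Thus the answers say little about record $j$, or about the branch taken at its retirement, as long as $T_j$ is small. We now show that no analyst can make $T_j$ large.

Lemmas 5–7 use the following inductive hypothesis:

$$\text{for every analyst, }\nu_m\text{ has mass at most }2.\tag{5}$$

**Lemma 5.** *Assume (5). For every analyst, every $j$, and every integer $\theta$,*

$$\int\exp\big(\theta T_j-\theta^2h_j^2/2\big)\,d\nu_m\le2 .$$

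*Consequently, $\nu_m(\max_j|T_j|>\tau)\le4ne^{-\Lambda}$.*

*Proof.* Multiplying (2) by the integrand replaces $g_\Sigma(z)$ with $g_\Sigma(z-\theta a_j)$. For each $\mathbf Q$, substitute $y'=y-\theta a_j$. This preserves the reference measure because $\theta$ is an integer.

Consider a second analyst that runs the first one, but adds $\theta$ to every answer whose set contains $j$. By induction on the rounds, it asks $\mathbf Q$ on answers $y'$ exactly when the first asks $\mathbf Q$ on answers $y'+\theta a_j$. Since $\pi$ does not depend on the analyst, the integral equals the mass of $\nu_m$ for the second analyst. This is at most 2.

For the last claim, take $\theta=\pm\lceil2\Lambda/\tau\rceil$. Lemma 4 gives $|\theta|h_j^2\le\tau$, so the exponent is at least $\Lambda$ whenever $\pm T_j>\tau$. Apply Markov's inequality and sum over the signs and indices. □

Let $\nu^+$ be the measure (2) after step $m+1$ but *before* discarding, extended to remember the old hidden state $\omega$.

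**Lemma 6.** *Assume (5). The marginal of $\nu^+$ on $\omega$ and the new configuration is within $68ne^{-\Lambda}$ of the measure obtained from $\nu_m$ by keeping $\omega$ and applying the real step to the configuration.*

*Proof.* We split the lists $\mathbf Q$ according to the type of their next step. Steps that leave the hidden state unchanged contribute no error. When a free record $j$ is retired, put $z^\circ=z+x_ja$, which does not depend on $x_j$.

*Seed steps.* Convolution of Gaussians gives

$$g_\Sigma(z^\circ-xa)=\int\varphi_1(u-x)\,g_{\Sigma-aa^\top}(z^\circ-ua)\,du .$$

Apply this to the uniform component of $D_j$, and then use (3). In the first term of (3), $x$ is uniform and independent of $u$, so it enters $s$ as a fresh variable. We obtain exactly the three branches, with no error.

*Answer steps.* The new answer is $s+\sum_{j\in S\cap(V\cup J)}x_j$, so the new coordinate of $z$ is $s-\sigma-u$. The ideal step is therefore the replacement made in Lemma 3. By (5), the total error is at most $4e^{-\Lambda}$.

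*Absorption steps.* Borrowing variance $L$ in direction $a$ gives

$$\int g_\Sigma(z^\circ-xa)\,U(dx)=\int\psi(u)\,g_{\Sigma-Laa^\top}\big(z^\circ-(u+\tfrac12)a\big)\,du .$$

Substitute Lemma 2. Its first two terms give the gain and loss branches, so only $\vartheta$ contributes an error. By (4), $g_{\Sigma-Laa^\top}\le2g_\Sigma$ pointwise. For any $x_j\in\mathcal U$,

$$g_\Sigma\big(z^\circ-(u+\tfrac12)a\big)=g_\Sigma(z)\exp\big(\theta T_j-\theta^2h_j^2/2\big),\qquad\theta=u+\tfrac12-x_j .$$

This $\theta$ lies between the integers $\lfloor u-\frac12\rfloor$ and $\lfloor u-\frac12\rfloor+2$. On that interval, the exponent exceeds its chord by at most $h_j^2/2$. The exponential is thus at most twice the sum of its values at the two endpoints.

Average over $x_j\sim D_j$, integrate the remaining variables, and apply Lemma 5 at each endpoint. Summing over the $n$ possible indices $j$ bounds the error by $n\cdot2\cdot2\cdot(2+2)\|\vartheta\|\le64ne^{-\Lambda}$. □

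It remains to show that little mass is discarded. Let $\Phi$ and $\Phi^+$ be the potentials before and after the step.

**Lemma 7.** *Assume (5). Then $\int\Phi^+d\nu^+\le\int\Phi\,d\nu_m+3n$.*

*Proof.* Query and idle steps do not change $\Phi$. An answer step increases it by at most $2\le n$.

Now consider the retirement of a record $j$, and let $H'\succeq H$ be the updated matrix. Set

$$M=4\Lambda H'^{-1/2}WH'^{-1/2},\qquad A=4\Lambda H'^{-1/2}aa^\top H'^{-1/2}.$$

For every nonzero vector $x$, we have $x^\top Wx/x^\top H'x\le\max\{0,\ x^\top Wx/x^\top Hx\}$. By the Courant–Fischer theorem, each eigenvalue of $M$ is at most the positive part of the corresponding eigenvalue of $4\Lambda H^{-1/2}WH^{-1/2}$. So $\operatorname{tr}e^M$ exceeds the old trace term by at most $t\le n$. This gives $\Phi^+\le\Phi+n$ when $j\in J$.

Suppose that $j$ is free. Let $\chi(\zeta)=2\zeta$ for $\zeta\ge0$, and $\chi(\zeta)=\zeta/2$ for $\zeta<0$. In every branch, $\zeta A$ has operator norm at most $2L\cdot8\Lambda/K\le1$. Hence $e^{\zeta A}\preceq I+\chi(\zeta)A$. The Golden–Thompson inequality [7], which states that $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$ for symmetric $M,M'$, now gives

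$$\operatorname{tr}e^{M+\zeta A}\le\operatorname{tr}e^M+\chi(\zeta)\operatorname{tr}(e^MA).\tag{6}$$

In particular, $\Phi^+\le3(\Phi+n)$ in every branch.

Fix $(\mathbf Q,\omega,y,x_{V\setminus\{j\}})$, and call this tuple *good* if $|a^\top\Sigma^{-1}z^\circ|\le2\tau$. The indicator in (2) is the same for all branches. The relative weight of a branch under $\nu^+$ is therefore its listed mass times the average of the ratio (4), evaluated at $z^\circ$.

For a good tuple, that ratio lies in $[1/2,2]$ whenever $|w|\le L$ and $|u|\le2b$. So each branch other than "spent" has relative weight within a factor 2 of its listed mass. The fresh and spent branches together have relative weight $\eta\int g_\Sigma(z^\circ-xa)\,U(dx)/g_\Sigma(z^\circ)\le2\eta$.

The weighted sum of $\chi(\zeta)$ in a seed step is consequently at most

$$2\eta\cdot2-\frac{1-\eta}2\cdot\frac\beta4\le0 .$$

In an absorption step, using $pL=10^{-4}$, it is at most

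$$2\cdot2\gamma+4\eta p\cdot4L-\frac{\eta(1-p)}2\cdot\frac{v-\gamma}2\le(0.004+0.0016-0.02)\,\eta<0 .$$

Since $\operatorname{tr}(e^MA)\ge0$, inequality (6) shows that the new trace term averages to at most $\operatorname{tr}e^M$.

The second term of $\Phi$ is unchanged by an absorption. In a seed step, the fresh branch carries at least an $\eta/20$ fraction of the weight. That term is therefore multiplied, on average, by at most $e^{\eta/40}\big(1-(1-e^{-1})\eta/20\big)\le1$. Thus, for a good tuple, the average of $\Phi^+$ is at most $\Phi+n$.

A tuple that is not good has $|T_j|>\tau$ for every $x_j\in\mathcal U$, because $a^\top\Sigma^{-1}z^\circ=T_j+x_jh_j^2$. By Lemmas 5 and 6, such tuples have $\nu^+$-mass at most $72ne^{-\Lambda}$. Surviving states satisfy $\Phi+n\le2e^{\Lambda/2}$. Applying Lemma 6 once more,

$$\int\Phi^+d\nu^+\le\int(\Phi+n)\,d\nu_m+2e^{\Lambda/2}\cdot68ne^{-\Lambda}+4e^{\Lambda/2}\cdot72ne^{-\Lambda}.$$

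By (5), the right side is at most $\int\Phi\,d\nu_m+3n$. □

### D. Privacy of the Whole Interaction

*Proof of Theorem 1.* Let $E_m$ be the supremum, over analysts, of the distance $\|\cdot\|$ between $P_m$ and the configuration marginal of $\nu_m$. Initially $E_0=0$ and $\Phi=1$.

As long as $E_m\le1$, hypothesis (5) holds. Lemma 7 then keeps the integral of the potential at most $1+9n^2\le10n^2$. By Markov's inequality, each step discards mass at most $10n^2e^{-\Lambda/2}$. Applying the same map to two measures does not increase their distance, so Lemma 6 gives

$$E_{m+1}\le E_m+68ne^{-\Lambda}+10n^2e^{-\Lambda/2}.$$

For large $C_0$, the induction continues through all $3n$ steps and yields

$$E_{3n}\le40n^3e^{-\Lambda/2}\le\delta/10 .$$

Now compare two values $x,x'\in\mathcal U$ of record $i$. Let $P,\nu$ and $P',\nu'$ be the corresponding final measures. The two ideal measures use the same $\pi$. By (4), with $u=x'-x\in[-1,1]$,

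$$\frac{d\nu'}{d\nu}=\exp\big(uT_i-u^2h_i^2/2\big).$$

This is at least $e^{-\epsilon}$ when $|T_i|\le\tau$. Lemma 5 therefore gives, for every set $\mathcal E$ of configurations,

$$P(\mathcal E)\le e^\epsilon P'(\mathcal E)+(1+e^\epsilon)\frac\delta{10}+4ne^{-\Lambda}\le e^\epsilon P'(\mathcal E)+\delta .$$

The roles of $x$ and $x'$ are symmetric, and the view is a function of the configuration. Hence, under every basic distribution,

$$\text{view with }X_i\text{ set to }x\ \approx_{\epsilon,\delta}\ \text{view with }X_i\text{ set to }x'.\tag{7}$$

The simulator inserts $0$ in position $i$ and runs the curator. For a prior in $\Delta(\eta,k)$, condition on $X_i$, on $Z$, and on the basic distribution that was drawn. The other records still follow that basic distribution, so (7) applies with $x'=0$. Averaging over the basic distribution, given $(X_i,Z)$, proves DDP. □

## IV. Optimality and Implications

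### A. A Matching Lower Bound

**Theorem 2** (Necessity of Omissions)**.** *Let $\mathcal U=\{0,1\}$, $\delta\le\eta\epsilon^2\le1/1200$, and $4\le t\le\eta\epsilon^2n$. There is a list of at most $t$ queries on which every oblivious exact curator that is $(\epsilon,\delta,\Delta(\eta,0))$-DDP omits $\Omega(t/(\eta\epsilon^2))$ members from some query, with probability at least $1/2$. The curator may see the whole list in advance.*

*Proof.* Round $t$ down to a power of two. Let $d=\lfloor1/(1200\eta\epsilon^2)\rfloor\ge1$ and $n_0=td\le n$. Repeat each column of a $t\times t$ Hadamard matrix $d$ times. The resulting sign matrix has $t$ singular values equal to $\sqrt{n_0}$. Each row defines a query, consisting of the positions of its $+1$ entries.

Let $A$ be the $0/1$ matrix of the released sets, and let $\mathbf 1$ be the all-ones matrix. If no query loses more than $n_0/8$ members, then $2A-\mathbf 1$ is within squared Frobenius distance $tn_0/2$ of the sign matrix. By the Eckart–Young theorem, its rank is at least $t/2$. So $\operatorname{rank}A\ge t/2-1\ge t/4$. By Markov's inequality, it suffices to show that $\mathbb E\operatorname{rank}A<t/8$.

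Take the records to be independent bits with mean $\eta/2$, and fix $i\le n_0$. Let $P_0,P_1$ be the laws of the view given $X_i=0$ and $X_i=1$. The simulated view is independent of $X_i$, so $P_0\approx_{2\epsilon,4\delta}P_1$. Clipping the density of $P_1$ to lie between $e^{-2\epsilon}$ and $e^{2\epsilon}$ times that of $P_0$ gives

$$P_1-P_0=\alpha P_0+\vartheta,\qquad|\alpha|\le7\epsilon,\quad|\vartheta|\le P_0+P_1,\quad\|\vartheta\|\le8\delta,$$

for a function $\alpha$ and a signed measure $\vartheta$.

Let $\Pi$ be the orthogonal projection onto the row space of $A$, and put $\ell=\mathbb E\,\Pi_{ii}$. The view determines

$$Y=\sum_j\Pi_{ij}X_j-\frac\eta2\sum_{j\ne i}\Pi_{ij}.$$

Because the curator is oblivious, $A$ is independent of $X$. Given $A$ and $X_i=x$, the variable $Y$ has mean $x\Pi_{ii}$ and variance at most $\eta\Pi_{ii}$. Thus $\mathbb E_0Y^2\le\eta\ell$ and $\mathbb E_1Y^2\le2\ell$. By Cauchy–Schwarz,

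$$\ell=\mathbb E_1Y-\mathbb E_0Y\le7\epsilon\sqrt{\eta\ell}+\sqrt{24\delta\ell}.$$

Hence $\ell\le144\eta\epsilon^2$. Summing over $i$ gives $\mathbb E\operatorname{rank}A\le144\eta\epsilon^2td<t/8$. □

### B. Implications for Other Settings

**Changing databases.** Theorem 1 applies without change when records arrive over time, at most $n$ in total, and queries name only records that have arrived. For constant $k,\eta,\epsilon$, polylogarithmically many arrivals per query are enough to replace the retired records.

**Sampling priors.** Bassily et al. [5] show that one truncated histogram of a random sample can be released exactly. When the population is known to the curator, we can handle arbitrary adaptive predicates. The population may be an entire data universe, since only the logarithm of its size enters the bound below. The running time is polynomial in its size.

**Corollary 1.** *Suppose each member of a known population of size $n$ is sampled independently with probability $q\le1/4$. There is a deterministic curator that answers adaptively chosen counting queries exactly on the sample, outside a published part of the population, and is $(\epsilon,\delta)$-DDP for membership in the sample. With probability at least $1-\delta$, for every $t$, the $t$-th count omits only $O(t\epsilon^{-2}\log^7(n/\delta))$ sampled individuals.*

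*Proof.* Apply Theorem 1 to the membership bits, with $\eta=2q$ and $k=0$. Fix the analyst's coins. The set omitted from query $t$ is determined by the earlier answers, so it is one of at most $(n+1)^t$ fixed sets. Each has size at most $n_t=O(t\Lambda^7/(q\epsilon^2))$. By a Chernoff bound, a fixed set of this size contains more than $2qn_t+u$ sampled individuals with probability at most $e^{-u}$. Take $u=t\ln(2n+2)+\ln(1/\delta)$, and sum over the sets and over $t$. □

**Differential privacy from one randomization.** The uniform component can also be supplied by the individuals themselves, as in the privacy blanket of the shuffle model [4]. No assumption on the data is then needed.

**Corollary 2.** *Suppose each individual, once and independently, replaces her value by a sample from $U$ with probability $\eta$. If the curator runs on the resulting values with $k=0$, the entire interaction is $(\epsilon,\delta)$-differentially private with respect to the original values.*

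*Proof.* For fixed original values, the randomized values follow an $(\eta,0)$-basic distribution. Changing original value $i$ changes only the law of $X_i$. Inequality (7) holds for every pair $x,x'$, so it can be averaged over any coupling of the two laws. □

## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

[2] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Information Theory*, 48(3), 2002.

[3] J. Bai, G. He, X. Gu, D. Kifer, and K. Maeng. Composition for Pufferfish privacy. arXiv:2602.02718, 2026.

[4] B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. In *CRYPTO*, 2019.

[5] R. Bassily, A. Groce, J. Katz, and A. Smith. Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy. In *FOCS*, 2013.

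[6] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta. Noiseless database privacy. In *ASIACRYPT*, 2011.

[7] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[8] G. Blanc, W. Pires, and T. Pitassi. Differential privacy from axioms. arXiv:2511.21876, 2025.

[9] D. Breutigam and R. Reischuk. Parallel composition for statistical privacy. arXiv:2602.09627, 2026.

[10] C. Canonne, G. Kamath, and T. Steinke. The discrete Gaussian for differential privacy. In *NeurIPS*, 2020.

[11] F. Y. Chin and G. Özsoyoğlu. Auditing and inference control in statistical databases. *IEEE Trans. Software Engineering*, 8(6), 1982.

[12] M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *APPROX/RANDOM*, 2016.

[13] D. E. Denning. Secure statistical databases with random sample queries. *ACM Trans. Database Systems*, 5(3), 1980.

[14] I. Dinur and K. Nissim. Revealing information while preserving privacy. In *PODS*, 2003.

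[15] Y. Duan. Privacy without noise. In *CIKM*, 2009.

[16] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[17] V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. In *NeurIPS*, 2021.

[18] K. Kenthapadi, N. Mishra, and K. Nissim. Simulatable auditing. In *PODS*, 2005.

[19] J. Kleinberg, C. Papadimitriou, and P. Raghavan. Auditing Boolean attributes. In *PODS*, 2000.

[20] S. U. Nabar, B. Marthi, K. Kenthapadi, N. Mishra, and R. Motwani. Towards robustness in query auditing. In *VLDB*, 2006.

[21] A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields*, 170, 2018.
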